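# Weak Correlations and Linearization from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning systems trained by gradient descent often behave as if they were linear in their parameters. Shem-Ur, Cohen, Orly and Oz state that this happens at rate $1/m$ exactly when the first and higher derivatives of the model are weakly correlated at initialization. We give a short, elementary argument in which one identity yields both directions. Weak correlations imply linearization at the stated rates. Linearization gives back one family of correlation bounds exactly, and the other up to powers of $\log m$. A counterexample shows that a logarithmic loss is unavoidable, so the equivalence is false as printed. It holds with the original rates if labels may have a small imaginary part. For real labels, it holds if a bound on the sum of a series replaces the bounds on its terms.

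## 1 Introduction

Wide neural networks are nonlinear in their parameters, yet their training is often described by a fixed kernel, the neural tangent kernel (Jacot et al., 2018; Lee et al., 2019). It is natural to ask which property of a model is responsible.

Several sufficient conditions are known. Chizat et al. (2019) obtain linearization by rescaling the model, and Boix-Adserà and Littwin (2023) determine how much rescaling is needed. Liu et al. (2020) derive it from a small Hessian on a ball. For wide networks, Dyer and Gur-Ari (2020) and Huang and Yau (2020) describe the corrections to the kernel.

The closest work, and our source, is Shem-Ur et al. (2026), cited below as [S]. Its main result, Theorem 3.1, asserts that weak derivative correlations are necessary and sufficient for linearization. Its Theorem 3.2 is a variant for rescaled learning rates. We know of no other proof of either statement.

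**We do not prove these statements verbatim, because both are false as printed.** We prove the main theorem with corrections, and show by example that each correction is needed.

### 1.1 Our Contributions

1. We show that the deviation from linearity created by one training step is, up to $O(1/m)$, an explicit power series in the initial correlations. This gives an exact criterion for linearization (Theorem 1).
2. We deduce both directions of the corrected equivalence, including correlations between distinct inputs (Theorem 2).
3. We treat learning rates that are not small, and prove the forward half of [S, Theorem 3.2] for bounded rescalings (Section 4.1).
4. We give counterexamples to the printed statements (Section 4.2).

No lemma of [S] is used.

## 2 Asymptotic Bounds for Random Tensors

For a tensor $M$, let $\|M\|$ be the largest absolute value it takes on Euclidean unit vectors. As in [S], $M=O(h)$ means that $\Pr(\|M_n\|\le\gamma_nh_n)\to1$ whenever $\gamma_n\to\infty$.

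The letter $K\ge1$ denotes a random variable that is $O(1)$ and may increase from line to line. It may depend on the number of inputs, and on given bounds for the labels and the learning rate. It never depends on derivative orders, or on the particular labels and rate. We write $A\lesssim B$ for $\|A\|\le KB$. Error terms $O(B)$ in the proofs have this uniform meaning, and events of vanishing probability are ignored.

Fix $m=m(n)\to\infty$ and put $\epsilon=m^{-1/2}$. Since $K\epsilon\to0$ in probability, we may assume that it is small for each of the finitely many $K$ in a proof.

## 3 Weak Correlations and Linearization

### 3.1 Notations for Supervised Learning

#### 3.1.1 General Notations

The model $F(\theta)(x)\in\mathbb R^{d_Y}$ is real analytic in $\theta\in\mathbb R^{N(n)}$. The cost is $\mathcal C(F-y)$, where $\mathcal C$ is analytic and has a nondegenerate minimum at $0$.

For each fixed $q\ge1$, draw inputs $x_0,\dots,x_q$ independently from one atomless distribution, independently of $\theta_0$. Fix a reference learning rate $\eta=\eta(n)$. Training at rate $r\eta$ with labels $y_s$ is
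$$\theta(s+1)=\theta(s)-r\eta\,\nabla F(\theta(s))(x_s)\,\mathcal C'\big(F(\theta(s))(x_s)-y_s\big),\qquad 0\le s<q .$$
The converse proof in [S, Appendix E.1] chooses labels after seeing the initialization and the inputs. Accordingly, our bounds are uniform over bounded labels.

An index $i$ denotes an input together with an output coordinate. The indices belonging to $x_t$ form *block* $t$. Blocks $s,\dots,q$ form the set $U_s$ of indices unseen after $s$ steps. Put
$$f_i(u)=F_i(\theta_0+\sqrt\eta\,u),\qquad g_i=\nabla f_i(0),\qquad R_i(u)=f_i(u)-f_i(0)-g_i^Tu .$$
We assume throughout that
$$|f_i(0)|\le K,\qquad \|\nabla^kf_i(0)\|\le k!\,K^k\quad(k\ge1).\tag{N}$$

This is weaker than the normalization in [S, Definition D.2]. There $F(\theta_0)=O(1)$, the kernel has the maximal order $\eta\|\nabla F\|^2$, and $\nabla^kF=O(\|\nabla F\|)^k$ uniformly. The learning rate in [S, Theorem 3.1] makes the kernel $O(1)$. Together these give (N) even without the factor $k!$.

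#### 3.1.2 Neural Tangent Kernel Notations

For a coefficient vector $a$, write $Ga=\sum_ja_jg_j$ and $|a|=\sum_j|a_j|$. The linearized dynamics is
$$F_{lin}(s)_i=f_i(0)+g_i^TGa_s,\qquad a_0=0,\qquad a_{s+1}=a_s+b_s .$$
Here $b_s$ equals $-r\,\mathcal C'(F_{lin}(s)(x_s)-y_s)$ on block $s$ and vanishes elsewhere.

The *length* of a run is $\beta=\sum_{s<q}|b_s|$. If $r$ and the labels are bounded, the recursion stays bounded for $q$ steps, so $\beta\lesssim r$. Finally, set
$$u_s=\frac{\theta(s)-\theta_0}{\sqrt\eta},\qquad \delta_{s,i}=f_i(u_s)-F_{lin}(s)_i,\qquad \Delta_s=\max_{i\in U_s}|\delta_{s,i}| .$$

### 3.2 The Derivative Correlations

The correlations of [S] are the tensors with $D$ free slots
$$\mathfrak C^{D,d}_{i;j_1\dots j_d}=\frac1{D!\,d!}\nabla^{D+d}f_i(0)[g_{j_1},\dots,g_{j_d}] .$$
As in [S, Definition D.1], the indices $j_1,\dots,j_d$ may repeat, but lie outside the block of $i$. Let $c_{D,d}$ be the largest norm of these tensors, allowing $d=0$. Taking norms over the output coordinates as well, as [S] does, costs at most a factor $d_Y^{(d+1)/2}$, which is absorbed below. By (N),
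$$c_{D,d}\le K^{D+d}\qquad(D+d\ge1).\tag{1}$$

The correlations with $D=0$ and $d\ge2$ are the Taylor coefficients of $\rho_i(a)=R_i(Ga)$. Training sees them only through the following combination.

**Definition 1 (One-step defect).** Call $(i,a,b)$ *admissible* if $b$ is supported on one block $J$ not containing $i$, and $a$ vanishes on $J$ and on the block of $i$. For such triples, set
$$E_i(a,b)=\rho_i(a+b)-\rho_i(a)+\sum_{j\in J}b_j\,\partial_i\rho_j(a).$$

The Taylor series of $E_i$ starts in degree $2$. Expanding its three terms shows that the part of degree $d$ satisfies
$$|E_i^{(d)}(a,b)|\le(d+2)\,c_{0,d}\,(|a|+|b|)^d .\tag{2}$$

### 3.3 Equivalence of Linearity and Weak Correlations

#### 3.3.1 Our Main Theorems

Each of the following properties is required for every fixed $q$.

**Weak correlations (W)** consists of the two bounds
$$c_{0,d}\le K^d/m\qquad(d\ge2),\tag{W1}$$
$$c_{D,d}\le K^{D+d}/\sqrt m\qquad(D,d\ge1).\tag{W2}$$

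**Simple linearity (L).** For every $B=O(1)$ there is a $K$ such that, for all $0<r\le1/K$ and all labels of norm at most $B$,
$$|\delta_{s,i}|\le\frac Km,\qquad \frac1{D!}\big\|\nabla^Df_i(u_s)-\nabla^Df_i(0)\big\|\le\frac{K^D}{\sqrt m}\qquad(s\le q,\ i\in U_s,\ D\ge1).\tag{3}$$

**Small defect (E).** For some $K$, we have $|E_i(a,b)|\le K/m$ for all real admissible triples with $|a|+|b|\le1/K$.

Note that $\nabla^Df=\eta^{D/2}\nabla^DF$. The geometric factors in (W) and (3) disappear when $\eta$ is replaced by $\eta/K^2$. They therefore express uniformity in $D$ and $d$ at a sufficiently small learning rate.

Let $(\mathrm L_{\mathbb C})$ be (L) with labels allowed an imaginary part of norm at most $1/K$, the training rule being continued analytically. Let $(\mathrm E_{\mathbb C})$ be (E) for complex $a,b$.

**Theorem 1 (Exact Criterion for Linearization).** (L) holds if and only if (W2) and (E) hold. Likewise, $(\mathrm L_{\mathbb C})$ holds if and only if (W2) and $(\mathrm E_{\mathbb C})$ hold.

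**Theorem 2 (Weak Correlations and Linearization).**

- **(a)** (W) implies (L).
- **(b)** (L) implies (W2). It also implies $c_{0,d}\le(K/\sigma)^d\,m^{\sigma-1}$, simultaneously for all $d\ge2$ and $0<\sigma\le1$. In particular,
$$c_{0,d}\le(K\log m)^d/m .$$
- **(c)** (W) holds if and only if $(\mathrm L_{\mathbb C})$ holds.

The proof of (b) uses (3) at only one rate, with $r$ and $1/r$ bounded. It therefore also covers the hypothesis printed in [S], which concerns $r=1$.

**Explanation.** Under (W2), the iterate $u_s$ stays within $O(\epsilon)$ of $Ga_s$. In that region, $R_i$ and its derivatives along the initial gradients are $O(\epsilon)$-Lipschitz. Replacing $u_s$ by $Ga_s$ therefore costs only $O(\epsilon^2)$, which gives
$$\delta_{s+1,i}=E_i(a_s,b_s)+O(\Delta_s+1/m).$$
This identity bounds the deviation by the defect, and the defect by the deviation. Theorem 2 then compares a power series with its coefficients. Appendices A and B contain the full proofs.

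Theorem 2 differs from the printed [S, Theorem 3.1] in four ways.

| Correction | Needed because of |
|---|---|
| The converse for (W1) loses logarithms, or uses complex labels | Example 1 |
| The learning-rate threshold depends on the number of steps and on the initialization | Example 2 |
| Uniformity in $D$ includes the factor $1/D!$, which is immaterial for fixed $D$ | Example 2 |
| Constants depend on the number of distinct inputs | Example 3 |

#### 3.3.2 Relation to Related Results

The forward proof in [S, Appendix E] propagates all derivative tensors and all correlations through training. Its estimates use a theory of optimal asymptotic bounds built on Zorn's lemma. Here correlations are evaluated only at initialization, the induction follows one vector, and the same identity serves both directions.

The converse in [S] argues that the terms of a series cannot cancel when the learning rate varies over an interval. This is the step that fails: a small function on a real interval can have much larger Taylor coefficients. The phenomenon is the familiar ill-conditioning of analytic continuation (Trefethen, 2020). We control it with Bernstein's classical growth estimate for polynomials.

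Several other ingredients are borrowed. Comparison with the linearized trajectory is standard (Lee et al., 2019; Chizat et al., 2019). It also appears in [S, Appendix F], with the observation that a parameter error of order $m^{-1/2}$ can have an output effect of order $1/m$. The three-term identity in Lemma B.1 is the one that recovers Christoffel symbols from a metric. A qualitative precursor is the fact, recorded by Liu et al. (2020), that a constant tangent kernel forces a linear model.

## 4 Properties of Weakly Correlated Systems

### 4.1 Application: Learning Rates That Are Not Small

Under the normalization of [S], the learning-rate threshold can be removed at an arbitrarily small cost in the exponent.

**Corollary 1.** Suppose that (W) holds, and that (N) holds without the factor $k!$. Fix $0<\sigma<1$. Then (3) holds with $m^{1-\sigma}$ in place of $m$, for every fixed $q$, bounded $r$ and bounded labels.

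The stronger correlation hypothesis of [S, Theorem 3.2] removes this cost as well.

**Corollary 2.** Suppose that $c_{D,d}\le K^{D+d}m^{-d/2}$ whenever $d\ge1$ and $(D,d)\ne(0,1)$. For every fixed $q$, bounded $r$ and bounded labels,
$$\Delta_s\lesssim\frac{r^2}m,\qquad \frac1{D!}\big\|\nabla^Df_i(u_s)-\nabla^Df_i(0)\big\|\le\frac{K^Dr}{\sqrt m}\qquad(s\le q,\ i\in U_s,\ D\ge1).$$

Both are proved in Appendix C.

### 4.2 Examples: Limits of the Equivalence

Take the square loss $\mathcal C(z)=z^2/2$, with $\eta=1$ and $\theta_0=0$. Except in Example 3, let $F(\theta)(x)=f(u)$, where $u=N^{-1/2}\sum_\alpha\theta_\alpha$, $f(0)=0$ and $f'(0)=1$. The kernel is then $1$, and training reads
$$u_{s+1}=u_s-rf'(u_s)\big(f(u_s)-y_s\big).\tag{4}$$
All the models are polynomials with uniformly bounded derivatives at $0$ and a kernel of order one. They are therefore properly normalized in the sense of [S].

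**Example 1 (The printed converse fails).** Let $\omega=\sqrt{\log m}$ and $k=\lfloor\log m/\log\log m\rfloor$. Let $P$ be the Taylor polynomial of $\sin$ of order $k$, and define
$$f'(u)=1+P(\omega u)/m .$$
Since $\omega^k\le\sqrt m$, all derivatives of $f$ of order at least $2$ are bounded at $0$ by $m^{-1/2}$. Hence $|f^{(D)}(u)|\le e^{|u|}m^{-1/2}$ for all $D\ge2$.

On bounded intervals, $|P(\omega u)|\le1+(\omega|u|)^{k+1}/(k+1)!=1+o(1)$, because $\omega=o(k)$. Thus $f'(u)-1$ and $f(u)-u$ are $O(1/m)$ there. Induction in (4) gives $\delta_s=O(1/m)$ for every fixed $s$.

So the printed linearity condition holds, uniformly in $D$, in $r\le1$ and in bounded labels. However,
$$\mathfrak C^{0,2}=\frac{\sqrt{\log m}}{2m}\ne O(1/m).$$

**Example 2 (The threshold and the factorial).** Let $f(u)=u+u^k/m$, where $k$ is largest with $k!\le m$. Then $k\to\infty$ and $k=o(\log m)$. Apart from the kernel, the nonzero correlations are $\mathfrak C^{k-d,d}=\binom kd/m$. The printed correlation bounds thus hold, since $2^k\le\sqrt m$ eventually.

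Fix any $r\in(0,1]$ and let every label be $2$. The linear solution is $\ell_t=2-2(1-r)^t$. Let $s$ be the first time at which $\ell_s>1$. Since $(1+O(k/m))^k=O(1)$, induction in (4) gives $u_t=\ell_t+O(k/m)$ for $t\le s$. Hence
$$m\delta_s=u_s^k+O(k)\to\infty .$$
No constant $r$ works for all fixed times.

If a standard Gaussian constant is added to $f$, then $|u_1|>2$ with positive probability, and $m\delta_1=u_1^k$. The threshold must therefore also depend on the initialization.

Finally, in the original example take $D=k-1$. Then
$$r^{D/2}\big(f^{(D)}(u_1)-f^{(D)}(0)\big)\ge\frac{2r^{(k+1)/2}}{k+1}=m^{-o(1)} .$$
So the printed derivative bound, which has no $1/D!$, is not uniform in $D$.

**Example 3 (The number of inputs).** Let $x$ be uniform on $(0,1]$. Let $S_k$ be the elementary symmetric polynomial of degree $k$ in $\theta_1,\dots,\theta_{k^3}$. With one further parameter $\theta_*$, set
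$$F(\theta)(x)=\theta_*+\theta_{\lceil k^3x\rceil}+m^{-3/4}S_k(\theta).$$
Let $k\to\infty$ so slowly that $k\le\log\log m$ and all derivatives of $S_k$ are bounded by $m^{1/4}$ on $\|\theta\|\le k$.

Both $S_k$ and $\nabla S_k$ vanish when at most $k-2$ coordinates are nonzero. For each fixed number of steps, training is therefore eventually exactly linear, and (L) holds.

Yet $k$ independent inputs select distinct coordinates with probability tending to one. Their correlation is then $\mathfrak C^{0,k}=m^{-3/4}/k!=m^{-3/4-o(1)}$. A version of Theorem 2(b) uniform in $q$ would give $m^{-1+o(1)}$.

**Example 4 (The power version).** Theorem 3.2 of [S] asserts an equivalence between $\mathfrak C^{D,d}=O(m^{-1/2})^d$ and linearity at every rescaling $r=r(n)$. The claimed output error is $O(r/m)$, and the claimed derivative error is $O(r/\sqrt m)$.

The model $f(u)=u+u^2/m$ satisfies the correlation bounds. With label $1$ it has $\delta_1=r^2/m$, so the forward implication fails when $r\to\infty$.

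If only bounded $r$ is allowed, the converse fails. For $f(u)=u+u^3/m$, induction in (4) gives $u_s=O(r)$ and $u_s-F_{lin}(s)=O(r/m)$. Both errors are then $O(r/m)$, but $\mathfrak C^{0,3}=1/m\ne O(m^{-3/2})$.

## 5 Discussion and Outlook

The principle proposed in [S] survives these corrections: weak correlations and linearization determine each other up to factors $m^{o(1)}$. At the exact rate, real training measures the sum $E$ rather than its individual terms.

We have not determined the best logarithmic factor. For $d=2$ and real labels, Example 1 and Theorem 2 place it between $(\log m)^{1/2}$ and $(\log m)^2$. We also make no claim about a growing number of steps, or about which architectures satisfy (W).

## References

- E. Boix-Adserà and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
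- E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
- J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
- C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.
- [S] O. Shem-Ur, K. Cohen, A. Orly and Y. Oz. Weak correlations as the underlying principle for linearization of gradient-based learning systems. *ICLR*, 2026; arXiv:2401.04013. Numbering follows the version headed "Neural Tangent Kernel Perspective on Parameter-Space Symmetries".
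- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60:901–915, 2020.

## Appendix A. Proof of Theorem 1

### A.1 The One-Step Identity

**Lemma A.1.** Suppose that $0<\tau=O(1)$ and
$$\sum_{d\ge1}c_{D,d}\,\tau^{d-1}\le K^D\epsilon\qquad(D\ge1).\tag{5}$$
Then all runs with bounded $r$, bounded labels and length $\beta\le\tau$ satisfy
$$\frac1{D!}\big\|\nabla^Df_i(u_s)-\nabla^Df_i(0)\big\|\le K^D\beta\epsilon\qquad(i\in U_s,\ D\ge1),\tag{6}$$
$$\delta_{s+1,i}=E_i(a_s,b_s)+O(\Delta_s+\beta^2\epsilon^2)\qquad(i\in U_{s+1}).\tag{7}$$

Note that (W2) implies (5) for $\tau\le1/(2K)$.

**Proof.** *Estimates near the span of the gradients.* Let $u=Ga+w$, where $|a|\le\beta$, the vector $a$ vanishes on the block of $i$, and $\|w\|\lesssim\beta\epsilon$. Expand at $0$, and use (5) together with $c_{D,0}\le K^D$:
$$
\begin{aligned}
\frac1{D!}\big\|\nabla^Df_i(u)-\nabla^Df_i(0)\big\|
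&\le\sum_{d\ge1}c_{D,d}\beta^d+\sum_{k\ge1}\binom{D+k}k\|w\|^k\sum_{d\ge0}c_{D+k,d}\beta^d\\
&\le K^D\beta\epsilon+2\sum_{k\ge1}(2K)^{D+k}\|w\|^k\ \le\ K_1^D\beta\epsilon ,
\end{aligned}\tag{8}
$$
where $K_1=O(1)$. The expansion is valid because it converges absolutely and $f_i$ is analytic along the segment from $0$ to $u$.

The case $D=1$ gives $\nabla R_i(u)\lesssim\beta\epsilon$. The case $D=2$, with $c_{1,1}\lesssim\epsilon$ from (5), gives $\nabla^2R_i(u)g_j\lesssim\epsilon$ for $j$ outside the block of $i$. These bounds hold along the segments joining $u$ to $0$ and to $Ga$. Integrating along them gives
$$R_i(u)\lesssim\beta\epsilon,\qquad R_i(u)=\rho_i(a)+O(\beta^2\epsilon^2),\qquad g_j^T\nabla R_i(u)=\partial_j\rho_i(a)+O(\beta\epsilon^2).\tag{9}$$

*The trajectory.* Put $w_s=u_s-Ga_s$. By definition,
$$\delta_{s,i}=R_i(u_s)+g_i^Tw_s.\tag{10}$$
We show by induction that $w_s\lesssim\beta\epsilon$, starting from $w_0=0$.

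Assume this at time $s$. Since $a_s$ vanishes on $U_s$, estimates (8) and (9) apply at $u_s$ to all $i\in U_s$. By (10), $\Delta_s\lesssim\beta\epsilon$. Since $\mathcal C'$ is locally Lipschitz, the true step is
$$u_{s+1}-u_s=\sum_{j\in\text{block }s}\big(b_{s,j}+O(\Delta_s)\big)\big(g_j+\nabla R_j(u_s)\big).$$
Subtracting $Gb_s$ leaves
$$w_{s+1}-w_s=\sum_jb_{s,j}\nabla R_j(u_s)+O(\Delta_s).\tag{11}$$
The right side is $O(\beta\epsilon)$. This completes the induction, and (6) follows from (8).

For $i\in U_{s+1}$, equations (10) and (11) give
$$\delta_{s+1,i}-\delta_{s,i}=R_i(u_{s+1})-R_i(u_s)+\sum_jb_{s,j}\,g_i^T\nabla R_j(u_s)+O(\Delta_s).$$
Applying (9) to the three displayed terms yields (7). ∎

### A.2 First Direction

Assume (W2) and (E). Choose $\tau$, with $1/\tau=O(1)$, small enough for (5) and (E). Since $\beta\lesssim r$, we have $\beta\le\tau$ for all $r\le1/K$, with $K$ large enough.

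Then (7) and (E) give $\Delta_{s+1}\lesssim\Delta_s+1/m$. As $\Delta_0=0$, the first bound in (3) follows. The second follows from (6). ∎

### A.3 Second Direction

Assume (L), and apply it with $B=2+\max_t\|F(\theta_0)(x_t)\|$. The inputs are exchangeable, so one $K$ serves all $(q+1)!$ orderings of them. Fix one rate at which (3) holds, for instance $r=1/K$.

*The increments can be prescribed.* By the inverse function theorem, the image of the unit ball under $\mathcal C'$ contains $\{v:|v|\le\kappa\}$ for some $\kappa>0$. Take any $b_0,\dots,b_{q-1}$, supported on their respective blocks, of total length at most $\tau\le\kappa r$. Choose $\|z_s\|\le1$ with $-r\mathcal C'(z_s)=b_s$ on block $s$, and set
$$y_s=F_{lin}(s)(x_s)-z_s .$$
These labels produce the chosen increments. Since $F_{lin}(s)-F(\theta_0)\lesssim\tau$, they have norm at most $B$ for a suitable $\tau$ with $1/\tau=O(1)$.

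*Proof of (W2).* Take $i$ and $j$ in different blocks. Train first on the block of $j$ with $b_0=t\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector and $0\le t\le\tau$. The first true step equals the linear one, so $u_1=tg_j$.

For $D\ge1$, put $\phi(t)=\nabla^Df_i(tg_j)$. Then
$$\tau\phi'(0)=\phi(\tau)-\phi(0)-\int_0^\tau\big(\phi'(t)-\phi'(0)\big)\,dt .$$
Bound the right side by (3) at orders $D$ and $D+1$. This gives
$$\big\|\nabla^{D+1}f_i(0)[g_j]\big\|\le(D+1)!\,K^{D+1}\epsilon .$$
Replace $D$ by $D+d-1$ and contract with $d-1$ further gradients. We get $c_{D,d}\le\binom{D+d}dK^{D+2d-1}\epsilon$, which is (W2).

*Proof of (E).* Shrink $\tau$ so that (5) holds. Let $(i,a,b)$ be admissible with $|a|+|b|\le\tau$. Order the inputs so that $J$ is block $q-1$ and $i$ lies in block $q$. Prescribe the increments so that $a_{q-1}=a$ and $b_{q-1}=b$. By (7) and (3),
$$E_i(a,b)\lesssim\Delta_q+\Delta_{q-1}+1/m\lesssim1/m.\qquad∎$$

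### A.4 Complex Labels

Complexifying a real $k$-linear form multiplies its norm by at most $2^{k/2}$, as one sees by splitting each argument into real and imaginary parts. By (N), each $f_i$ therefore extends holomorphically to a complex ball of radius $1/K$. The map $\mathcal C'$ extends, with bounded derivative, to a convex complex neighborhood of any real ball.

Take $\tau$ and the imaginary parts of the labels small enough to stay well inside these domains. Leave transposes unconjugated. The proofs in A.1 and A.2 then apply as written, with the factors $2^{k/2}$ absorbed in $K^k$.

In A.3, use the holomorphic local inverse of $\mathcal C'$ to prescribe complex increments. The resulting labels have imaginary parts $O(\tau+\tau/r)$, which are permitted once $\tau$ is small enough. The rest of A.3 is unchanged and gives $(\mathrm E_{\mathbb C})$. ∎

## Appendix B. Proof of Theorem 2

It remains to compare (E) with (W1). This involves no dynamics.

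**Lemma B.1 (Recovering the Correlations).** Let $d\ge2$. If $|E_i^{(d)}(a,b)|\le\lambda$ for all real admissible triples with $|a|+|b|\le\tau$, then $c_{0,d}\le\frac32(e/\tau)^d\lambda$.

**Lemma B.2 (Coefficients from Real Values).** Let $h(t)=\sum_dh_dt^d$ with $|h_d|\le e^{-d}$. Suppose that $|h|\le A/m$ on $[-1,1]$, where $A\ge1$ and $m\ge e$. Then $|h_d|\le2eA\,\sigma^{-d}m^{\sigma-1}$ for all $d$ and all $0<\sigma\le1$.

**Proof of Theorem 2.** Under (W1), summing (2) over $d$ gives (E) and $(\mathrm E_{\mathbb C})$. Theorem 1 then yields (a) and the forward half of (c).

Conversely, (L) gives (W2) and (E) by Theorem 1. Put $h(t)=E_i(ta,tb)$ for a real admissible triple with $|a|+|b|\le\tau$, so that $h_d=E_i^{(d)}(a,b)$. By (1), (2) and (E), we can choose $\tau$ with $1/\tau=O(1)$ so that $|h_d|\le e^{-d}$ and $|h|\le K/m$ on $[-1,1]$. Lemmas B.2 and B.1 give (b). Its last assertion is the case $\sigma=1/\log m$.

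Under $(\mathrm L_{\mathbb C})$, the bound $|h|\le K/m$ holds on the complex unit disc. Cauchy's estimate gives $|h_d|\le K/m$, and Lemma B.1 gives (W1). ∎

**Proof of Lemma B.1.** Fix $i$ and $J$, and regard $E_i$ as a function of $a+b$. For independent uniform signs $\xi_p$, polarization gives
$$\partial_{j_1}\cdots\partial_{j_d}E_i(0)=\mathbb E\Big[\xi_1\cdots\xi_d\,E_i^{(d)}\Big(\sum_p\xi_p\mathbf e_{j_p}\Big)\Big].$$
So every such derivative is at most $\Lambda=(d/\tau)^d\lambda$ in absolute value.

We must bound $T=\partial_{j_1}\cdots\partial_{j_d}\rho_i(0)=d!\,\mathfrak C^{0,d}_{i;j_1\dots j_d}$. If two entries of $j_1,\dots,j_d$ lie in the same block, take that block as $J$. Two derivatives in $b$ annihilate the last two terms of $E_i$, so $|T|\le\Lambda$.

Otherwise all the blocks are distinct. Write $j=j_1$, $l=j_2$ and $\partial'=\partial_{j_3}\cdots\partial_{j_d}$, and set
$$T_i=\partial'\partial_j\partial_l\rho_i(0)=T,\qquad T_j=\partial'\partial_i\partial_l\rho_j(0),\qquad T_l=\partial'\partial_i\partial_j\rho_l(0).$$
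With $J$ the block of $j$, we have $\partial'\partial_j\partial_lE_i(0)=T_i+T_j$. Permuting $i,j,l$ shows that all three pairwise sums are bounded by $\Lambda$. Since
$$2T_i=(T_i+T_j)+(T_i+T_l)-(T_j+T_l),$$
we get $|T|\le\frac32\Lambda$. Divide by $d!$ and use $d^d\le e^dd!$. ∎

**Proof of Lemma B.2.** Let $k=\lceil\log m\rceil$. For $d>k$ we already have $|h_d|\le1/m$. The truncation $P(t)=\sum_{d\le k}h_dt^d$ satisfies $|P|\le2A/m$ on $[-1,1]$.

The polynomial $\zeta^kP\big((\zeta+\zeta^{-1})/2\big)$ is thus bounded by $2A/m$ on the unit circle, and hence on the disc. Every complex $t$ equals $(\zeta+\zeta^{-1})/2$ for some $0<|\zeta|\le1$. From $|\zeta|^{-1}-|\zeta|\le2|t|$ we get $|\zeta|^{-1}\le e^{|t|}$. On the circle $|t|=\sigma$, therefore,
$$|P(t)|\le\frac{2A}m\,e^{k\sigma}\le2eA\,m^{\sigma-1}.$$
Cauchy's estimate finishes the proof. ∎

## Appendix C. Proof of Corollaries 1 and 2

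For bounded $r$ and bounded labels, all runs have length at most some $\tau=O(1)$. Suppose that (5) holds for this $\tau$, and that
$$\sum_{d\ge2}(d+2)\,c_{0,d}\,\tau^{d-2}\lesssim1/m.\tag{12}$$
Then (2) and (7) give $\Delta_{s+1}\lesssim\Delta_s+\beta^2/m$, so $\Delta_s\lesssim r^2/m$. Estimate (6) bounds the derivative changes by $K^Dr/\sqrt m$. It thus suffices to check (5) and (12).

**Corollary 2.** Both sums are dominated by series that are geometric with ratio $K\tau\epsilon\to0$, apart from the factor $d+2$. Their first terms have the required size. ∎

**Corollary 1.** Without the factor $k!$, condition (N) gives $c_{D,d}\le K^{D+d}/d!$. Put $m'=m^{1-\sigma}$. Taking a weighted geometric mean with (W) gives
$$c_{0,d}\le\frac{K^d}{m'\,(d!)^\sigma}\quad(d\ge2),\qquad c_{D,d}\le\frac{K^{D+d}}{\sqrt{m'}\,(d!)^\sigma}\quad(D,d\ge1).$$
The factorials make both sums converge for every $\tau$. Hence (5) and (12) hold with $m'$ in place of $m$. ∎
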